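# Flow Maximization for Shared Filter Ordering with Arbitrary Capacities via Conditional Sampling

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Overlapping conjunctive queries are to be answered on a data stream by evaluating $n$ shared boolean filters on $K$ heterogeneous processors, at the highest rate that the processor capacities permit. Liu, Parthasarathy, Ranganathan and Yang showed that a $\gamma$-approximation for single-processor min-cost filter ordering yields a $\gamma(1+\tau)$-approximation for this flow maximization problem. Their theorem assumes polynomially bounded capacities, and the exponent of its running time grows with $1/\tau$.

We obtain the same ratio for arbitrary capacities, loads and filter placements, provided that one can sample the items that a given set of filters leaves undecided and can estimate their probability. Our algorithm draws $\tilde O(K(n+K)/\tau^2)$ such samples and runs the min-cost algorithm once on each. For independent filters with given selectivities, and for explicit mixtures of such distributions, the sampling can be implemented efficiently. The reduction is then fully polynomial with no assumption on the capacities.

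We also prove two lower bounds for correlated filters, both valid even with an exact min-cost algorithm. Our number of samples is optimal up to logarithmic factors when $K=O(n)$. If only ordinary samples are available and the capacities may be superpolynomial, then polynomially many samples cannot give a ratio of $o(n)$.

**Categories and Subject Descriptors:** F.2.2 Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** Shared filter ordering, Flow maximization, Importance sampling, Sample complexity

## 1. INTRODUCTION

We study how fast a set of parallel processors can answer overlapping queries on a data stream. The input consists of (i) $n$ boolean filters; (ii) $m$ queries, each a conjunction of filters; and (iii) $K$ processors, with a capacity for each processor and a load for each filter-processor pair. An *evaluation plan* chooses filters for each item adaptively, and assigns them to processors, until every query has been decided. In *flow maximization* we seek the plan that sustains the most items per second within the capacities.

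With one processor this is *min-cost filter ordering*, the problem of minimizing the expected cost of deciding all queries. Liu, Parthasarathy, Ranganathan and Yang [16, Theorem 13] proved a converse. Their Virtual Cost Vectors (VCV) algorithm turns any $\gamma$-approximation for min-cost filter ordering into a $\gamma(1+\tau)$-approximation for flow maximization. The theorem has three limitations. First, the capacities must lie in $[1,n^{\lambda_0}]$ for a constant $\lambda_0$. Second, with the stated parameters, each iteration draws more than $n^{\lambda_0+8/\tau}$ samples. Third, the proof treats *dedicated placements*, in which each filter has its own processor, and the general case is only sketched.

The first limitation is the essential one. A slow processor can be saturated by items that are too rare to appear in any sample of polynomial size. Knowing the distribution does not obviously help, since a black-box min-cost algorithm decides which items reach that processor.

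*Our main result is a reduction whose sample count does not depend on the capacities or loads.* We call the algorithm Guarded Cost Vectors (GCV). It uses *residual access* to the distribution: for a set of filters, it may estimate the probability that the set leaves some query undecided, and it may draw an item conditioned on that event. With probability $1-\delta$, GCV returns a feasible flow within a factor $\gamma(1+\tau)$ of the optimum after

$$N=O\!\left(\frac{K(n+K)}{\tau^2}\,\log\frac2\tau\,\log\frac{2K}{\delta}\right)$$

draws and $N$ runs of the min-cost algorithm, each on a single item (Theorem 10). Capacities, loads and placements are arbitrary. We complement this result as follows.

- For independent filters with given selectivities, residual access can be implemented in polynomial time. In this standard model of shared filter ordering, all three limitations therefore disappear without any added hypothesis (Corollary 11).
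- In the setting of [16], with ordinary samples, dedicated placements and capacities in $[1,n^{\lambda_0}]$, GCV needs $\tilde O(n^{\lambda_0+2}/\tau^2)$ samples in expectation.
- Ordinary samples do not suffice in general. When capacities differ by a factor $B$, a ratio of $o(n)$ requires $\Omega(B/n)$ of them, even if $\gamma=1$ (Theorem 13).
- The bound on $N$ is nearly optimal. For $12\le K=O(n)$ and small $\tau,\delta$, every algorithm with residual access needs $\Omega(Kn\log(1/\delta)/(\tau^2\log n))$ draws, even if $\gamma=1$ (Theorem 17).

Both lower bounds use correlated filters.

### 1.1 Related Work

The closest work is [16], from which we take the problem and the representation of a plan by a list of cost vectors. For a single query with independent filters and dedicated placements, exact flow algorithms were given by Kodialam [14] and Condon *et al.* [4]. Deshpande and Hellerstein [5] extended them to tree-structured precedence constraints. Min-cost algorithms for correlated filters and for multiple queries appear in [1, 19, 17, 8].

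VCV follows the packing framework of [21, 7]. Hellerstein, Lidbetter and Pirutinsky [9] treat the corresponding zero-sum games in general. They obtain ratio $\gamma$ by the ellipsoid method, and ratio $\gamma(1+\tau)$ in fully polynomial time by multiplicative weights. These results assume that the entries of the matrix can be computed. Here an entry is the probability that a black-box adaptive procedure invokes a filter, and the difficulty is that such entries are unavailable.

Algorithms for stochastic resource allocation [6] and bandits with knapsacks [2] update their weights from one random observation per step, as ours does. Their guarantees depend on the largest amount that one step can consume. When loads and capacities are polynomially bounded, such techniques already lead to a polynomial dependence on $1/\tau$, and we do not regard that alone as new. Queue-based schedulers can also exploit approximate subroutines [15], but they react to the current backlog and do not compute a fixed plan and its rate. Our contribution is the removal of the dependence on loads and capacities, together with the lower bounds.

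Several of our tools are borrowed. The backup schedule uses the earliest-completion rule of Ibarra and Kim [10]. Interleaving two evaluation strategies is a familiar device [11]. We sample from unions of conjunctions by the method of Karp, Luby and Madras [12]. The exponential-moment argument in Lemma 8 is of the kind used for heavy-tailed and importance-weighted estimation by Catoni [3], Neu [20] and Sakhi *et al.* [22]. Theorem 17 uses a standard change of measure, as in [13].

## 2. PRELIMINARIES

### 2.1 Problem Formulation

Filters are indexed by $i\in[n]$ and processors by $k\in[K]$. There are $m\ge1$ queries, each a nonempty subset of $[n]$. An item is identified with its vector $x\in\{0,1\}^n$ of filter outcomes and is drawn from a distribution $D$.

A set $A$ of filters *settles* $x$ if every query either is contained in $A$ or contains a filter of $A$ that is false on $x$. This restates properties (P1) and (P2) of [16]. A superset of a settling set is also settling. We write $U(A)$ for the set of items that $A$ does not settle.

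Let $L(i,k)$ be the load of filter $i$ on processor $k$, let $b(k)$ be the capacity of $k$, and put $w_{ik}=L(i,k)/b(k)\in(0,\infty]$. The value $\infty$ means that $i$ is not placed on $k$. Every filter is placed somewhere. Unless stated otherwise, loads are measured in these normalized units. In a dedicated placement, $K=n$, filter $i$ is placed only on processor $i$, and $L(i,i)=1$.

A plan is a randomized adaptive procedure that evaluates a settling set on every item. Its *congestion* $\lambda(\mathcal P)$ is the maximum, over processors, of the expected load per item. A flow of $f$ items per second is *feasible* for $\mathcal P$ if $f\lambda(\mathcal P)\le1$.

**DEFINITION 1.** *Flow maximization asks for a plan and a feasible flow of maximum value. The optimum is $1/\lambda^*$, where $\lambda^*=\min_{\mathcal P}\lambda(\mathcal P)$.*

**DEFINITION 2.** *A $\gamma$-approximation for min-cost filter ordering takes positive filter costs $c_1,\dots,c_n$ and adaptively requests filters until the item is settled. It may be randomized. Its expected cost under $D$ is at most $\gamma$ times the minimum possible.*

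We use this algorithm only by running it step by step on an item.

### 2.2 Evaluation Tree Formulation

A deterministic plan is an *evaluation tree* whose internal nodes are filter-processor pairs, and a general plan is a distribution over such trees. Let $\ell_k(T,x)$ be the load that tree $T$ puts on processor $k$ for item $x$.

A positive vector $y\in\mathbb R^K$ defines filter costs $c_i=\min_k y_kw_{ik}$. Let $T_y$ be the (possibly random) tree that runs the min-cost algorithm with these costs and evaluates each filter on a processor attaining the minimum. Its cost on $x$ is $\sum_k y_k\ell_k(T_y,x)$. A plan of congestion $\lambda^*$ has expected cost at most $\lambda^*\sum_k y_k$. Hence

$$\mathbf E_{x\sim D}\sum_k y_k\,\ell_k(T_y,x)\le\gamma\lambda^*\sum_k y_k. \tag{1}$$

Expectations involving $T_y$ always include the coins of the min-cost algorithm, which are fresh in each run. Taking $y=(1,\dots,1)$ in (1) gives a plan of congestion at most $\gamma K\lambda^*$ without any sampling.

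### 2.3 Access to the Distribution

Fix $\tau\in(0,1]$ and $\delta\in(0,1)$, and let $\epsilon=\tau/6$. An *estimate* of a number $p$ is a number in $[p,(1+\epsilon)p]$.

**DEFINITION 3.** *We distinguish three kinds of access to $D$.*

- ***Residual access.*** *For any set $A$ of filters, we can obtain an estimate of $D(U(A))$. If this probability is positive, we can also obtain independent draws from $D(\cdot\mid U(A))$.*
- ***Conjunctive access.*** *For any subset of a query, we can compute in polynomial time the probability that all its filters are true. If it is positive, we can draw in polynomial time an item conditioned on that event.*
- ***Plain access.*** *We can obtain independent draws from $D$.*

Plain access is the model of [16]. Conjunctive access is available for independent filters with given selectivities: multiply the selectivities, set the chosen filters to true, and draw the others independently. It is also available for an explicit mixture of such distributions, by first reweighting the components. Running times count arithmetic operations, logarithms and biased coin flips at unit cost.

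## 3. OUR APPROACH IN BRIEF

GCV rests on four observations. First, although we know little about the trees $T_y$, every item has a natural scale. We fix a *backup schedule* that evaluates all filters in parallel, and we let $C(x)$ be the time at which it settles $x$. The schedule can be chosen so that $\mathbf E\,C(x)\le(n+K)\lambda^*$, whatever the loads are.

Second, a plan need not follow $T_y$ to the end. It can advance the backup schedule slowly alongside $T_y$ and stop when either has settled the item. This *guard* adds little load, and it prevents $T_y$ from spending more than a fixed multiple of $C(x)$ on any item. We then have no need to find the rare items on which the black box behaves badly.

Third, the items that are expensive even under the guard can be found. Each event $C(x)>s$ has the form $U(A)$, so it depends on the queries and not on the black box. We can therefore draw items with probability proportional to $D(x)C(x)$ and divide the observed loads by $C(x)$.

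Fourth, it pays to choose the speed of the guard at random. With a suitable distribution, the guard reduces a rescaled load $u$ to at most about $u/(1+u)$. The update $y_k\leftarrow y_k(1+u)$ controls exactly this quantity, because it multiplies $1/y_k$ by $1-u/(1+u)$. One item per iteration thus suffices, and the analysis needs no bound on the size or variance of $u$.

## 4. GCV ALGORITHM

The parameters are

$$G=\Big\lceil\frac2\epsilon\Big\rceil,\quad H=\sum_{j=1}^G\frac1j,\quad \eta=\frac{\epsilon}{3KH},\quad \Gamma=\ln\frac{3K}{\delta},\quad N=\Big\lceil\frac{2(n+K)\Gamma}{\eta\epsilon}\Big\rceil. \tag{2}$$

None of them depends on $\gamma$ or on the loads. We first construct the backup schedule.

**Algorithm 1: Backup-Schedule**

1. Set $\sigma_k=0$ for every processor $k$.
2. While some filter is unscheduled, choose an unscheduled filter $i$ and a processor $k$ that minimize $\sigma_k+w_{ik}$. Make $k$ the *home* of $i$, increase $\sigma_k$ by $w_{ik}$, and set $\kappa_i=\sigma_k$.
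3. Renumber the filters in the order in which they were scheduled.

The minimum in Step 2 never decreases, so $0<\kappa_1\le\dots\le\kappa_n$. Put $\kappa_0=0$. Let $J(x)$ be the least $j$ such that $[j]$ settles $x$, and define

$$C(x)=\kappa_{J(x)},\qquad Z=\mathbf E_{x\sim D}\,C(x).$$

A *good source* consists of a number $\tilde Z$ and a sampler for a distribution $\nu$ such that

$$\frac{D(x)C(x)}{\tilde Z}\le\nu(x)\le(1+\epsilon)\frac{D(x)C(x)}{\tilde Z}\qquad\text{for all }x. \tag{3}$$

Summing over $x$ gives $Z\le\tilde Z\le(1+\epsilon)Z$. Lemma 6 constructs a good source under each kind of access.

**Algorithm 2: GCV**

1. Run Backup-Schedule and construct a source $(\tilde Z,\nu)$.
2. Set $y^1=(1,\dots,1)$.
3. For $t=1,\dots,N$:
   - Draw $x_t\sim\nu$ and run $T_{y^t}$ once on $x_t$.
   - For each $k$, set $u^t_k=\eta\,\ell_k(T_{y^t},x_t)/C(x_t)$ and $y^{t+1}_k=y^t_k(1+u^t_k)$.
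4. Set $\Lambda=\dfrac{\tilde Z}{\eta N}\Big(\Gamma+\ln\sum_k y_k^{N+1}\Big)$.
5. Return $y^1,\dots,y^N$ and the flow $f=1/((1+2\epsilon)\Lambda)$.

The returned vectors define the following plan, which handles each stream item independently.

**Algorithm 3: Guarded-Evaluation**

1. Choose $t$ uniformly from $[N]$ and, independently, $\theta$ uniformly from $\{\frac1{2G},\frac2{2G},\dots,\frac G{2G}\}$. Set $S_k=0$ for all $k$ and start $T_{y^t}$.
2. If the tree has finished, stop. Otherwise let $(i,k)$ be its next request, and add $w_{ik}$ to $S_k$.
3. Let $s=(\eta/\theta)\max_{k'}S_{k'}$. Continue the backup schedule through the filters $j$ with $\kappa_j\le s$, in increasing order of $j$, evaluating each on its home processor. Stop the whole evaluation as soon as the prefix processed by the backup schedule settles the item.
4. Evaluate $i$ on $k$, give the outcome to the tree, and go to Step 2.

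An outcome that is already known is reused, which can only lower the loads. The procedure stops only after evaluating a settling set, so it is a valid plan. Note that Step 3 accounts for a request *before* the request is served.

## 5. ANALYSIS OF GCV

We first analyze the backup schedule and the source, and then the guard. After that we show that the returned flow is feasible and close to optimal. We use two standard consequences of the Chernoff bounds.

**FACT 4.** ([18, Chapter 4]) *(i) If a trial succeeds with probability $p\ge1/\rho$, where $\rho$ is known, then $O(\rho\epsilon^{-2}\log(2/\delta'))$ independent trials yield a positive number that is an estimate of $p$ with probability at least $1-\delta'$. (ii) If $X$ is a sum of independent $\{0,1\}$ variables and $R\ge6\,\mathbf EX$, then $\Pr[X\ge R]\le2^{-R}$.*

**LEMMA 5.** *(i) For every $s\ge0$, the filters with $\kappa_j\le s$, evaluated at their homes, put load at most $s$ on each processor. (ii) $Z\le(n+K)\lambda^*$.*

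PROOF. The number $\kappa_j$ is the total load of $j$ and the earlier filters with the same home. This gives (i).

For (ii), let $n_k$ be the number of filters with home $k$. We claim that

$$\kappa_i\le(n_k+1)\,w_{ik}\qquad\text{for all }i,k. \tag{4}$$

If a filter $j<i$ was given home $k$, then the pair $(i,k)$ was also a candidate at that time, so $w_{jk}\le w_{ik}$. Thus $\sigma_k\le n_kw_{ik}$ just before $i$ is scheduled. Since $\kappa_i\le\sigma_k+w_{ik}$ at that moment, (4) follows.

Now take any tree $T$ and item $x$. No subset of $[J(x)-1]$ settles $x$, so $T$ evaluates some filter $i\ge J(x)$ on some processor. By (4),

$$C(x)\le\kappa_i\le\sum_k(n_k+1)\,\ell_k(T,x).$$

Take expectations over $x$ and over an optimal plan, and use $\sum_k(n_k+1)=n+K$. ∎

**LEMMA 6.** *A source that is good with probability at least $1-\delta/3$ can be constructed as follows.*

*(a) With residual access, the construction uses $n$ estimates, and each draw from $\nu$ uses one residual draw.*

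*(b) With conjunctive access, the construction takes time $\mathrm{poly}(n,m)\,\epsilon^{-2}\log(2/\delta)$, and each draw takes expected time $\mathrm{poly}(n,m)$.*

*(c) With plain access and $\rho=\kappa_n/\kappa_1$, the construction uses $O(\rho\epsilon^{-2}\log(2/\delta))$ samples, and each draw uses at most $\rho$ samples in expectation.*

PROOF. (a) Let $U_i=U([i-1])$ and $p_i=D(U_i)$. Since $x\in U_i$ exactly when $i\le J(x)$,

$$C(x)=\sum_{i=1}^n(\kappa_i-\kappa_{i-1})\,\mathbf 1[x\in U_i].$$

Obtain estimates $\tilde p_i$ and put $\tilde Z=\sum_i(\kappa_i-\kappa_{i-1})\tilde p_i$. To draw from $\nu$, choose $i$ with probability $(\kappa_i-\kappa_{i-1})\tilde p_i/\tilde Z$ and draw from $D(\cdot\mid U_i)$. Then

$$\nu(x)=\frac{D(x)}{\tilde Z}\sum_{i:\,p_i>0}(\kappa_i-\kappa_{i-1})\frac{\tilde p_i}{p_i}\,\mathbf 1[x\in U_i],$$

which implies (3).

(b) We implement residual access by the method of [12]. The set $U(A)$ is the union, over queries $q\not\subseteq A$, of the events $V_q$ that all filters in $q\cap A$ are true. Let $v=\sum_qD(V_q)$. If $v=0$, then $D(U(A))=0$.

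Otherwise, a trial chooses $q$ with probability $D(V_q)/v$, draws $x$ from $D(\cdot\mid V_q)$, and accepts with probability $1/|\{q':x\in V_{q'}\}|$. Each $x\in U(A)$ is produced and accepted with probability $D(x)/v$. An accepted item therefore has law $D(\cdot\mid U(A))$, and the acceptance probability is $D(U(A))/v\ge1/m$. Fact 4(i), with $\delta'=\delta/(3n)$, supplies the $n$ estimates needed in (a).

(c) Draw $x\sim D$ and accept it with probability $C(x)/\kappa_n$. An accepted item has law $\nu(x)=D(x)C(x)/Z$. The acceptance probability is $Z/\kappa_n\ge1/\rho$, so Fact 4(i) yields an estimate $\tilde Z$ of $Z$. This gives (3). ∎

To analyze the guard, let $h(u)=u/(1+u)$ and define the *damped load*

$$a_k(y)=\mathbf E_{x\sim D}\left[\frac{C(x)}{\eta}\;h\!\left(\frac{\eta\,\ell_k(T_y,x)}{C(x)}\right)\right].$$

**LEMMA 7.** *For any positive vectors $y^1,\dots,y^N$, Guarded-Evaluation has congestion at most*

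$$(1+2\epsilon)\max_k\frac1N\sum_{t=1}^Na_k(y^t).$$

PROOF. Fix $t$, the item $x$, and the coins of the min-cost algorithm. Write $C=C(x)$. Let $\ell_k$ be the loads of the complete unguarded run, and let $u_k=\eta\ell_k/C$. The guarded execution follows a prefix of this run, so $S_k\le\ell_k$ throughout.

Step 4 is reached only when $s<C$, since otherwise Step 3 processes $[J(x)]$ and stops. When $s<C$ we have $S_k<\theta C/\eta$ for all $k$. Hence the total load that Step 4 puts on processor $k$ is at most

$$\frac C\eta\min\{u_k,\theta\}. \tag{5}$$

Step 3 evaluates only filters $j$ with $\kappa_j\le\min\{C,\,C\max_{k'}u_{k'}/\theta\}$. By Lemma 5(i) and $\theta\le\frac12$, the total load that it puts on any processor is at most

$$\frac C\theta\min\Big\{\theta,\max_{k'}u_{k'}\Big\}\le\frac C\theta\sum_{k'}\min\{u_{k'},\tfrac12\}. \tag{6}$$

We now average over $\theta$. For every $u\ge0$ we have $\min\{u,\frac12\}\le\frac32h(u)$. For $0\le z\le\frac12$,

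$$\Pr[\theta>z]=1-\frac{\lfloor2Gz\rfloor}{G}\le1-2z+\frac1G\le\frac1{(1+z)^2}+\frac1G.$$

Integrating from $0$ to $\min\{u,\frac12\}$ gives

$$\mathbf E\min\{u,\theta\}\le h(u)+\frac{3}{2G}h(u)\le(1+\epsilon)h(u).$$

Also $\mathbf E[1/\theta]=2H$. By (5) and (6), the load on $k$, averaged over $\theta$, is at most

$$(1+\epsilon)\frac C\eta h(u_k)+3H\eta\sum_{k'}\frac C\eta h(u_{k'}).$$

Since $3H\eta=\epsilon/K$, averaging over $x$, the coins and $t$ proves the lemma. ∎

The next lemma shows that the final cost vector bounds the damped loads of all earlier trees, although each tree was run only once.

**LEMMA 8.** *If the source is good, then with probability at least $1-\delta/3$ the flow returned by GCV is feasible.*

PROOF. Fix $k$ and condition on the history before iteration $t$, which determines $y^t$. The left inequality in (3) gives $\mathbf E\,h(u^t_k)\ge\eta\,a_k(y^t)/\tilde Z$. Therefore

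$$\mathbf E\,\frac1{1+u_k^t}=1-\mathbf E\,h(u^t_k)\le\exp\!\Big(-\frac{\eta\,a_k(y^t)}{\tilde Z}\Big).$$

It follows that

$$M_t=\frac1{y_k^{t+1}}\exp\!\Big(\frac\eta{\tilde Z}\sum_{t'\le t}a_k(y^{t'})\Big)$$

is a nonnegative supermartingale with $M_0=1$. By Markov's inequality, $M_N\le e^\Gamma$ except with probability $\delta/(3K)$. Take logarithms and a union bound over $k$. With probability at least $1-\delta/3$, every $k$ satisfies

$$\frac1N\sum_ta_k(y^t)\le\frac{\tilde Z}{\eta N}\big(\Gamma+\ln y_k^{N+1}\big)\le\Lambda.$$

By Lemma 7, the congestion is then at most $(1+2\epsilon)\Lambda=1/f$. ∎

**LEMMA 9.** *If the source is good, then with probability at least $1-\delta/3$ we have $\Lambda\le(1+\epsilon)^2\gamma\lambda^*$.*

PROOF. Let $\Phi_t=\sum_ky_k^t$, and condition on the history before iteration $t$. The right inequality in (3), followed by (1), gives

$$\mathbf E[\Phi_{t+1}-\Phi_t]=\mathbf E\sum_ky^t_ku^t_k\le\frac{(1+\epsilon)\eta}{\tilde Z}\,\mathbf E_{x\sim D}\sum_ky^t_k\,\ell_k(T_{y^t},x)\le\frac{(1+\epsilon)\eta\gamma\lambda^*}{\tilde Z}\,\Phi_t.$$

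Hence $\mathbf E\,\Phi_{N+1}\le K\exp((1+\epsilon)N\eta\gamma\lambda^*/\tilde Z)$. By Markov's inequality, with probability at least $1-\delta/3$,

$$\ln\Phi_{N+1}\le\Gamma+(1+\epsilon)N\eta\gamma\lambda^*/\tilde Z.$$

On this event, (2) gives

$$\Lambda\le(1+\epsilon)\gamma\lambda^*+\frac{2\Gamma\tilde Z}{\eta N}\le(1+\epsilon)\gamma\lambda^*+\frac{\epsilon\tilde Z}{n+K}.$$

By Lemma 5(ii), $\tilde Z\le(1+\epsilon)(n+K)\lambda^*$. Since $\gamma\ge1$, the lemma follows. ∎

**THEOREM 10.** *Let $\tau\in(0,1]$ and $\delta\in(0,1)$. Suppose we are given a $\gamma$-approximation for min-cost filter ordering and one of the kinds of access in Definition 3. For arbitrary capacities, loads and placements, GCV returns, with probability at least $1-\delta$, a plan and a feasible flow within a factor $\gamma(1+\tau)$ of the optimum. It runs the min-cost algorithm on*

$$N=O\!\left(\frac{K(n+K)}{\tau^2}\,\log\frac2\tau\,\log\frac{2K}{\delta}\right)$$

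*items in total. Moreover:*

*(a) With residual access, it uses $n$ estimates and $N$ draws.*

*(b) With conjunctive access, its expected time outside the min-cost algorithm is $\mathrm{poly}(n,m,K)\,\tau^{-2}\log(2/\tau)\log(2/\delta)$.*

*(c) With plain access, it uses $O(N\kappa_n/\kappa_1)$ samples in expectation. For dedicated placements, $\kappa_n/\kappa_1$ is the ratio of the largest capacity to the smallest.*

PROOF. With probability at least $1-\delta$, the source is good and the conclusions of Lemmas 8 and 9 hold. The flow $f$ is then feasible, and

$$\frac{1/\lambda^*}{f}\le(1+2\epsilon)(1+\epsilon)^2\gamma\le e^{2\tau/3}\gamma\le(1+\tau)\gamma.$$

The last inequality holds on $[0,1]$ by convexity, since $e^{2/3}<2$. The bound on $N$ follows from (2) and $H=O(\log(2/\tau))$. Parts (a)–(c) follow from Lemma 6. For a dedicated placement, $\kappa_i$ is the reciprocal of the capacity of the processor holding filter $i$. ∎

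Each $y_k^t$ is a product of at most $N$ factors. For rational input, the costs given to the min-cost algorithm therefore have polynomial bit length.

For independent filters, the polynomial-time greedy algorithm of [17] has ratio at most $1+\ln\sum_q|q|$. This is an instance of the bound $1+\ln Q$, proved in [8], for adaptive greedy on stochastic submodular cover with an integer-valued utility and goal value $Q$. Theorem 10(b) now gives the following.

**COROLLARY 11.** *For independent filters with given selectivities, and arbitrary capacities, loads and placements, flow maximization can be approximated within $(1+\tau)(1+\ln\sum_q|q|)$ with probability at least $1-\delta$. The expected time is polynomial in the input size, $1/\tau$ and $\log(1/\delta)$.*

## 6. LOWER BOUNDS

In this section an algorithm knows the whole instance except for $D$. It has unlimited computation and may run an exact min-cost algorithm as often as it likes. It only has to output a plan, and need not state the flow. Both bounds use a construction in which the min-cost algorithm reveals nothing about $D$.

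A *typed instance* is specified by a set of *worker* filters, a set $\mathcal Z$ of at least two *types*, and a family $\mathcal H_z$ of nonempty sets of workers for each type $z$. We add $2\lceil\log_2|\mathcal Z|\rceil$ *trigger* filters and give each type its own set $R_z$ consisting of half of the triggers. The queries are the single triggers and the sets $R_z\cup X$ for $z\in\mathcal Z$ and $X\in\mathcal H_z$. On the item $x_z$, the filters in $R_z$ are true and all others are false. We consider only distributions on these items.

**LEMMA 12.** *A set settles $x_z$ if and only if it contains every trigger and meets every member of $\mathcal H_z$. There is a single min-cost algorithm that is exact for all distributions on the items $x_z$.*

PROOF. Every trigger is a query, so it must be evaluated. For $z'\ne z$, the set $R_{z'}$ contains a trigger that is false on $x_z$, and this decides all queries of type $z'$. In a query $R_z\cup X$, the false filters are exactly those in $X$. This proves the first claim.

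The min-cost algorithm evaluates the triggers, reads off $z$, and evaluates a cheapest set of workers that meets every member of $\mathcal H_z$. If an outcome shows that the item is not of the form $x_z$, it evaluates all filters. This algorithm is optimal on each $x_z$ separately. ∎

In both constructions below, there are polynomially many queries, and this min-cost algorithm runs in polynomial time.

### 6.1 Plain Access

**THEOREM 13.** *Let $r\ge8$ be an integer and let $B\ge r$. There is an instance with a dedicated placement, $n=r+O(\log r)$ filters and capacities in $\{1,B\}$, together with $r$ distributions that share an exact min-cost algorithm, for which the following holds. Every algorithm that has only plain access and draws at most $B/(4r)$ samples returns, for one of the distributions, a plan of congestion at least $(r/16)\lambda^*$ with probability at least $1/2$.*

PROOF. Take $r$ workers of capacity $1$, and give the triggers capacity $B$. There is a *null* type with $\mathcal H=\emptyset$. For each pair $\{i,j\}$ of workers there is a type with $\mathcal H=\{\{i,j\}\}$. Under $D_s$, each of the $r-1$ pairs containing $s$ has probability $1/B$, and the null type has the remaining probability. Serving the pair $\{s,j\}$ by worker $j$ shows that $\lambda^*\le1/B$.

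For a plan $\mathcal P$, put

$$d_i=\sum_{j\ne i}\Pr[\mathcal P\text{ evaluates }i\text{ on }x_{\{i,j\}}].$$

Under $D_s$ the congestion is at least $d_s/B$. Let $I(\mathcal P)=\{i:d_i<r/16\}$. Every pair inside $I=I(\mathcal P)$ contributes at least $1$ to $\sum_{i\in I}d_i$, so $|I|(|I|-1)/2\le|I|\,r/16$. Hence $|I|\le r/8+1\le r/4$.

Choose $s$ uniformly. Let $\mathcal P_0$ be the plan that the algorithm would return, with the same coins, if all its samples were null. This plan is independent of $s$, so $s\in I(\mathcal P_0)$ with probability at most $1/4$. The probability that some sample is not null is also at most $1/4$. Thus, with probability at least $1/2$, the returned plan has $d_s\ge r/16$. The same holds for some fixed $s$. ∎

Recall that (1) gives ratio $n$ on these instances with no samples. When $B$ is superpolynomial, polynomially many plain samples therefore improve on the trivial ratio by at most a constant factor. In particular, the capacity assumption of [16] cannot be dropped within the access model of that paper.

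### 6.2 Residual Access

Let $r$ be a sufficiently large power of two, and let $d$ be the power of two with $1+\log_2r\le d<2+2\log_2r$. We need types that require many workers, but that conditioning on a set $U(A)$ cannot isolate.

**LEMMA 14.** *There are partitions $\Pi_1,\dots,\Pi_{r^2}$ of $[r]$ into blocks of size $d$ such that, for every $I\subseteq[r]$, at most a fraction $6|I|/r$ of the partitions have a block contained in $I$.*

PROOF. Choose the partitions independently and uniformly. Let $\alpha=|I|/r$. The claim is trivial if $\alpha=0$ or $\alpha>1/2$. Otherwise, a given partition has a block inside $I$ with probability at most $r\alpha^d\le\alpha$. By Fact 4(ii), the number of such partitions reaches $6r|I|$ with probability at most $2^{-6r}$. A union bound over the $2^r$ sets $I$ completes the proof. ∎

Let $g$ be an integer with $10\le g\le r$. Let $\tau\le1/20$, and put $\beta=10\tau$ and $\mu=2d/g$. The instance has $r$ *fast* workers, identified with $[r]$, and $g$ *slow* workers $s_1,\dots,s_g$. Its types carry weights:

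- For each $i\in[r]$ there is an *easy* type of weight $1$, with $\mathcal H=\{\{i\}\}$.
- For each $j\in[g]$ and $a\in[r^2]$ there is a *hard* type of weight $\mu/r^2$, with $\mathcal H=\{X\cup\{s_j\}:X\in\Pi_a\}$. The hard types with index $j$ form *group $j$*.

Thus a hard item needs either its slow worker or one fast worker from each of $r/d$ blocks. Let $D_0$ be proportional to these weights. For $j\in[g]$, define $D_j$ in the same way after multiplying the weights in group $j$ by $1+\beta$.

Each filter is placed on one processor, where $L=1$. Each slow worker has its own processor of capacity $\mu/2$. For the other filters we allow two arrangements. In the dedicated arrangement, each fast worker has capacity $2$ and each trigger has capacity $2r$. In the pooled arrangement, the fast workers share one processor and the triggers share another, with the capacities added. The pooled arrangement has $K=g+2$. The proofs below apply to both.

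Whenever $D_0(U(A))>0$, let $\pi_j(A)$ be the probability of group $j$ under $D_0(\cdot\mid U(A))$.

**LEMMA 15.** *For every such $A$ we have $\sum_j\pi_j(A)\le12d/r$. Moreover, all requests for estimates can be answered identically under $D_0,D_1,\dots,D_g$.*

PROOF. If $A$ omits a trigger, then $U(A)$ contains every type, and the hard types have probability $2d/(r+2d)$. Otherwise let $I$ be the set of fast workers outside $A$. The easy types in $U(A)$ have weight $|I|$. A hard type lies in $U(A)$ only if its partition has a block inside $I$. By Lemma 14, these types have weight at most $2d\cdot6|I|/r$. This proves the first claim.

All the distributions have the same support, so sets of probability zero cause no difficulty. For the other sets, put $\zeta=12\beta d/r$. Then

$$\frac{D_j(U(A))}{D_0(U(A))}=\frac{1+\beta\pi_j(A)}{1+\beta\pi_j(\emptyset)}\in\Big[\frac1{1+\zeta},\,1+\zeta\Big].$$

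Once $r$ exceeds an absolute constant, $(1+\zeta)^2\le1+\tau/6$. The number $(1+\zeta)D_0(U(A))$ is then a valid estimate under every distribution. ∎

For a plan, let $\xi_j$ be the probability that it evaluates $s_j$ on a uniformly random type of group $j$. This number depends only on the plan. Call a plan *near-optimal* for a distribution if its congestion is at most $(1+\tau)\lambda^*$.

**LEMMA 16.** *A plan that is near-optimal for $D_0$ has $\xi_j\ge(1-5\tau)/2$ for at least $g/2$ indices $j$. A plan with $\xi_j\ge(1-5\tau)/2$ is not near-optimal for $D_j$.*

PROOF. We compute congestion with the weights in place of probabilities. For a fixed distribution this scales all plans equally. The total weight is at most $2r$, so the trigger processors have congestion at most $1$.

Consider the plan that serves an easy item by its fast worker. It serves a hard item by its slow worker with probability $1/2$, and otherwise by a uniformly random worker from each block. Under $D_0$, each slow worker receives weight $\mu/2$, and each fast worker receives weight $1+g\mu/(2d)=2$. So the optimum is at most $1$.

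Under $D_j$, send the additional weight $\beta\mu$ to the fast workers. Each then receives weight $2+2\beta/g$, so the optimum is at most $1+\beta/g\le1+\tau$.

Now take a near-optimal plan for $D_0$, and let $\bar\xi$ be the mean of the $\xi_j$. The slow processors force $\xi_j\le(1+\tau)/2$ for all $j$. The fast workers have total capacity $2r$, and they receive total weight at least

$$r+\sum_j\mu(1-\xi_j)\frac rd=r(3-2\bar\xi).$$

Hence $\bar\xi\ge1/2-\tau$. The nonnegative numbers $(1+\tau)/2-\xi_j$ thus have mean at most $3\tau/2$, so at least half of them are at most $3\tau$. This is the first claim.

Finally, suppose $\xi_j\ge(1-5\tau)/2$. Under $D_j$, the processor of $s_j$ has congestion at least $(1-5\tau)(1+10\tau)$. This exceeds $(1+\tau)^2$ when $\tau\le1/20$, which proves the second claim. ∎

**THEOREM 17.** *Let $r$ be a sufficiently large power of two, and let $10\le g\le r$, $\tau\le1/20$ and $\delta\le1/16$. Suppose an algorithm has residual access and an exact min-cost algorithm, makes at most $M$ draws, and returns a near-optimal plan with probability at least $1-\delta$ under each of $D_0,\dots,D_g$. Then*

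$$M\ge\frac{rg\,\ln(1/\delta)}{3000\,d\,\tau^2}.$$

*Here $n=\Theta(r)$. The pooled arrangement therefore requires $\Omega(Kn\log(1/\delta)/(\tau^2\log n))$ draws. The dedicated arrangement with $g=r$ requires $\Omega(n^2\log(1/\delta)/(\tau^2\log n))$ draws.*

PROOF. Supply the min-cost algorithm of Lemma 12 and the estimates of Lemma 15. Only the draws then depend on the distribution. Let $P_j$ be the law of the algorithm's coins and observations under $D_j$.

For one draw conditioned on $U(A)$, write $\pi_j=\pi_j(A)$. The Kullback–Leibler divergence is

$$\mathrm{KL}\big(D_0(\cdot\mid U(A))\,\|\,D_j(\cdot\mid U(A))\big)=\ln(1+\beta\pi_j)-\pi_j\ln(1+\beta)\le\frac{\pi_j\beta^2}2.$$

By Lemma 15, the sum over $j$ is at most $6d\beta^2/r$ for every choice of $A$. The chain rule gives

$$\sum_{j=1}^g\mathrm{KL}(P_0\|P_j)\le\frac{600\,M d\,\tau^2}{r}. \tag{7}$$

Let $Y_j$ be the event that the returned plan has $\xi_j\ge(1-5\tau)/2$. By Lemma 16, $\sum_jP_0(Y_j)\ge(1-\delta)g/2$ and $P_j(Y_j)\le\delta$. Data processing, applied to the indicator of $Y_j$, gives

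$$\mathrm{KL}(P_0\|P_j)\ge P_0(Y_j)\ln(1/\delta)-\ln2.$$

Since $\delta\le1/16$, summing over $j$ yields

$$\sum_{j=1}^g\mathrm{KL}(P_0\|P_j)\ge\Big(\frac{15}{32}-\frac14\Big)g\ln\frac1\delta\ge\frac g5\ln\frac1\delta.$$

Comparison with (7) completes the proof. ∎

In this range of parameters, Theorems 10(a) and 17 differ by a factor $O(\log^2n\,\log(1/\tau))$. The lower bound concerns the number of draws. We do not claim that the running time, or the number of runs of the min-cost algorithm, is optimal.
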